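\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}
\allowdisplaybreaks

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hev}{H^{\mathrm{ev}}}
\newcommand{\Hdis}{H^{\mathrm{dis}}}
\newcommand{\lmin}{\lambda_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Tight Local-to-Global Bounds for the Smallest Eigenvalue\\ of ReLU NTK Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song showed that the ReLU neural tangent Gram matrix $H$ of $n$ unit vectors with pairwise projective separation $\Delta_\pm$ satisfies $\lmin(H)=\Omega(\Delta_\pm/\sqrt{\log n})$. We determine how much is gained by examining $k$ points at a time instead of two. Let $\mu_k$ be the least eigenvalue of any $k\times k$ principal submatrix of the even part of $H$, so that $\mu_2=\Theta(\Delta_\pm)$. We prove that
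$
\lmin(H)=\Omega(\mu_k\sqrt{\log k/\log n})
$
in every dimension, and we give a matching example for every $2\le k\le n$. Thus the logarithmic loss disappears exactly when $k=n^{\Omega(1)}$. Once $n$ exceeds a fixed polynomial in $k/\mu_k$, a single data set satisfies the matching upper bound for all widths and all hidden weights, so neither data-dependent initialization nor training improves the worst-case rate.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot, Gabriel, and Hongler~\cite{jgh18} assigns to two inputs the inner product of the corresponding parameter gradients of a network. Its values on a training set form a positive semidefinite matrix, and convergence guarantees for wide networks are stated in terms of the smallest eigenvalue of that matrix~\cite{dzps19}.

Let $x_1,\ldots,x_n\in\R^d$ be unit vectors with Gram matrix $G$, and let
$f_W(x):=m^{-1/2}\sum_{\nu=1}^m a_\nu\max\{w_\nu^\top x,0\}$ with $a_\nu\in\{-1,1\}$. The NTK Gram matrix with respect to the hidden weights is
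\[
\Hdis(W):=\frac1m\sum_{\nu=1}^m H_{w_\nu},
\qquad
(H_w)_{ij}:=G_{ij}\mathbf{1}\{w^\top x_i\ge0\}\mathbf{1}\{w^\top x_j\ge0\}.
\]
Its infinite-width limit at Gaussian initialization is $H:=\E_{w\sim\mathcal N(0,I_d)}[H_w]$. The Gaussian orthant formula splits $H$ into a linear part and an even part,
\[
H=\frac14G+\Hev,
\qquad
\Hev_{ij}:=\frac{G_{ij}\arcsin G_{ij}}{2\pi}.
\]
Both parts are positive semidefinite, and $\Hev$ depends only on the lines spanned by the inputs.

The usual measure of nondegeneracy is the projective separation $\Delta_\pm:=\min_{i\ne j}\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\}$. It is the first member of a hierarchy. For a symmetric matrix $A$, let $\mu_k(A)$ be the least eigenvalue of any $k\times k$ principal submatrix. Equivalently, $\mu_k(A)$ is the minimum of $v^\top Av$ over unit vectors $v$ with at most $k$ nonzero entries. Define the $k$-wise separation by
\[
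\Delta_k:=\sqrt{2\mu_k(G)}.
\]
Then $\Delta_2=\Delta_\pm$ and $\mu_2(\Hev)=\Theta(\Delta_\pm)$. A bound in terms of $\Delta_\pm$ therefore compares an $n\times n$ matrix with its $2\times2$ blocks, which suggests the following question.
\begin{center}
{\it How far can the bound on $\lmin(H)$ be improved by examining $k$ points at a time?}
\end{center}

The earlier worst-case bounds that we know of use pairwise information. Oymak and Soltanolkotabi~\cite{os20} obtained $\lmin(H)\ge\Delta_\pm/(100n^2)$. Panigrahi, Shetty, and Goyal~\cite{psg20} obtained a bound of order $(\Delta_\pm/\log n)^{3/2}$ at large finite width, and dimension-dependent bounds appear in~\cite{kmm24,lmx25}. Becchetti, Russo, and Skorupinski~\cite{brs26} treat the feature kernels of all positively homogeneous nonpolynomial activations of integer degree. Their bound has no logarithmic loss when all off-diagonal entries of $G$ are $n^{-\Omega(1)}$, a condition that excludes clustered data.

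The quantities $\mu_k$ have been studied in tensor decomposition, where they define the robust Kruskal rank. That rank adds under Khatri--Rao products in the worst case~\cite{bcv14} and multiplies after random perturbation~\cite{bcmv14}. Luo and Yang~\cite{ly26} recently proved the sharp additive inequality $\mu_{i+j-1}(A\circ B)\ge\mu_i(A)\mu_j(B)$ for positive semidefinite matrices. Starting from $\mu_k(G)$, it controls the whole of a Hadamard power $G^{\circ t}$ only when $t\ge(n-1)/(k-1)$.

The closest result is due to Song~\cite{son26}, who proved
\[
\lmin(H)\ge\frac{\Delta_\pm}{70\sqrt{\log n}}
\]
and showed, with binary codes placed in a spherical cap, that this order is attained at Gaussian initialization. We prove that, for every $2\le k\le n$,
\[
\lmin(H)=\Omega\Big(\mu_k(\Hev)\sqrt{\frac{\log k}{\log n}}\Big),
\]
and that the factor $\sqrt{\log k/\log n}$ is optimal. In particular, for fixed $\varepsilon\in(0,1)$, some $\lceil n^\varepsilon\rceil$ of the points already exhibit $\lmin(\Hev)$ up to a constant factor. When the inputs share a constant bias coordinate, the same is true of $H$ itself (Section~\ref{sec:ordinary}). We also show that no choice of weights beats this rate. For $k=2$, this extends Song's upper bound from Gaussian weights to all weights. Section~\ref{sec:perturb} applies the lower bound to perturbed data.

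Diagonal dominance, which gives the pairwise bound, cannot give ours: a matrix can have large $\mu_k$ while all of its off-diagonal entries equal $1/2$. Instead, we use Maurey's sampling argument~\cite{pis81} to split each column of a Hadamard power into a vector with small off-diagonal entries and a vector of small kernel norm. The majority-vote expansion familiar from error reduction amplifies this splitting. One more Hadamard square converts the resulting column estimates into an eigenvalue estimate. The power-series expansion of $H$, the spherical cap, and the Markov estimate in our first construction are taken from~\cite{son26}.

\begin{theorem}[combination of Lemmas~\ref{lem:lower}, \ref{lem:upper}, and~\ref{lem:allweights}]
\label{thm:main}
There are universal constants $c,C,C_0>0$ such that the following hold for all integers $2\le k\le n$.
\begin{enumerate}
\item[(i)] Any $n$ unit vectors, in any dimension, satisfy
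\[
\lmin(H)\ge\lmin(\Hev)\ge c\,\mu_k(\Hev)\sqrt{\frac{\log k}{\log n}}\ge\frac c9\,\Delta_k\sqrt{\frac{\log k}{\log n}}.
\]
\item[(ii)] For every $0<\tau\le1/2$, there are $n$ unit vectors for which $\Delta_\pm$, $\Delta_k$, and $\mu_k(\Hev)$ are all $\Theta(\sqrt\tau)$, and
$
\lmin(H)\le C\sqrt{\tau\log k/\log n}.
$
\item[(iii)] If $n\ge(k/\tau)^{C_0}$, the vectors in (ii) can be chosen so that
$
\lmin(\Hdis(W))\le C\sqrt{\tau\log k/\log n}
$
for every width $m$ and all weights $W=(w_1,\ldots,w_m)$.
\end{enumerate}
\end{theorem}

\section{Proofs of the Local-to-Global Bounds}
\label{sec:proofs}

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and we do not optimize them. A correlation matrix is a real positive semidefinite matrix with unit diagonal. We write $\circ$ for entrywise products and powers, and $J=A^{\circ0}$ for the all-ones matrix. The Schur product theorem and Gershgorin's theorem~\cite{hj12} are used throughout.

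If $A$ is a correlation matrix and $s\ge1$ is an integer, then $A^{\circ s}=(A-\lambda I)^{\circ s}+(1-(1-\lambda)^s)I$. Applying this to each $k\times k$ principal submatrix, with $\lambda=\mu_k(A)$, gives
\begin{equation}
\label{eq:power}
\mu_k(A^{\circ s})\ge1-(1-\mu_k(A))^s.
\end{equation}

A \emph{generating function} is a series $f(z)=\sum_{j\ge0}f_jz^j$ with $f_j\ge0$ and $f(1)=1$. For a correlation matrix $B$, the matrix $f[B]:=\sum_jf_jB^{\circ j}$ is again a correlation matrix, and $(fg)[B]=f[B]\circ g[B]$. We use the same notation for any series with summable coefficients. Inequalities between series are coefficientwise, so $f\le g$ implies $f[B]\preceq g[B]$. Let
\[
p(z):=1-\sqrt{1-z}=\sum_{j\ge1}p_jz^j,
\qquad
p_j=\frac{1}{2j\,4^{j-1}}\binom{2j-2}{j-1}.
\]
The coefficients $p_j$ decrease, and $p_j=\Theta(j^{-3/2})$. The Taylor series of the arcsine reads $t\arcsin t=\sum_{j\ge1}\frac{2j}{2j-1}p_jt^{2j}$ on $[-1,1]$. Hence
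\begin{equation}
\label{eq:compare}
\frac{P}{2\pi}\preceq\Hev\preceq\frac{P}{\pi},
\qquad
P:=p[G^{\circ2}],
\qquad
P_{ij}=1-\sqrt{1-G_{ij}^2}.
\end{equation}
Summing~\eqref{eq:power} against $p_j$ gives $\mu_k(P)\ge\sqrt{1-(1-\mu_k(G))^2}\ge\sqrt{\mu_k(G)}$. Also $\mu_k(P)\le\mu_2(P)=\min_{i\ne j}(1-G_{ij}^2)^{1/2}\le\Delta_\pm$. Therefore
\begin{equation}
\label{eq:sep}
\frac{\Delta_k}{9}\le\mu_k(\Hev)\le\frac{\Delta_\pm}{\pi}.
\end{equation}
The bound in terms of $\mu_k(\Hev)$ can be much stronger than the one in terms of $\Delta_k$, since $\Delta_k=0$ whenever $k>d$.

Suppose that $A$ is the Gram matrix of vectors $\phi_1,\ldots,\phi_n$. The kernel norm of $g\in\R^n$ is
\[
\|g\|_A:=\inf\{\|\xi\|_2:\ g_j=\langle\xi,\phi_j\rangle\text{ for all }j\}\in[0,\infty].
\]
It is the least $t$ with $gg^\top\preceq t^2A$, and $\|g\|_A^2=g^\top A^{-1}g$ when $A$ is invertible. In particular, $A\preceq2A'$ implies $\|g\|_{A'}\le\sqrt2\|g\|_A$. For a correlation matrix, $\|Ae_i\|_A=1$ and $\|g\|_\infty\le\|g\|_A$. Tensor products and direct sums of the representing vectors give the standard rules~\cite{aro50}
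\begin{equation}
\label{eq:rules}
\|g\circ g'\|_{A\circ A'}\le\|g\|_A\|g'\|_{A'},
\qquad
\Big\|\sum_lg^{(l)}\Big\|^2_{\sum_lc_lA_l}\le\sum_l\frac{\|g^{(l)}\|_{A_l}^2}{c_l}
\quad(c_l>0),
\end{equation}
where the sums may be convergent series.

\begin{lemma}[Coefficient estimates]
\label{lem:coeff}
The series $p$ has the following properties.
\begin{enumerate}
\item[(a)] $p^s\le sp$ for every integer $s\ge1$.
\item[(b)] $\sum_jp_j\min\{1,jx\}\le2\sqrt x$ for $0<x\le1$.
\item[(c)] If generating functions $f,g$ satisfy $f\le ap$ and $g\le bp$, then $fg\le C(a+b)p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p'=1/(2(1-p))$, the derivative of $sp-p^s$ equals $\frac s2\sum_{l=0}^{s-2}p^l$. This has nonnegative coefficients, and $p(0)=0$, which proves (a). For (b), use $\min\{1,jx\}\le2(1-(1-x)^j)$ and $1-p(1-x)=\sqrt x$. For (c), note that $(fg)_0=0$. If $j\ge1$, one of the two indices in each term of $\sum_if_ig_{j-i}$ is at least $j/2$. Hence $(fg)_j\le(a+b)p_{\lceil j/2\rceil}\le C(a+b)p_j$.
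\end{proof}

The next lemma turns information about $k$ points into information about all $n$ points.

\begin{lemma}[Splitting a column]
\label{lem:split}
Let $A$ be an $n\times n$ correlation matrix with $\mu_k(A)\ge1-\eta^2$, where $2\le k\le n$ and $0<\eta\le1$. For each $i$, there are $g,h\in\R^n$ such that
\[
Ae_i=g+h,
\qquad
\max_{j\ne i}|g_j|\le2\eta k^{-1/4},
\qquad
\|h\|_A\le\eta.
\]
\end{lemma}

\begin{proof}
Let $\phi_1,\ldots,\phi_n$ be unit vectors with Gram matrix $A$, and let $\mathcal K$ be the convex hull of $\{\pm\phi_j:j\ne i\}$. By the minimax theorem,
\[
\delta:=\min_{\|\xi\|_2\le\eta}\ \max_{j\ne i}|\langle\phi_i-\xi,\phi_j\rangle|
=\max_{y\in\mathcal K}\big(\langle\phi_i,y\rangle-\eta\|y\|_2\big).
\]
A maximizer $y$ is the mean of a random vector taking values in $\{\pm\phi_j:j\ne i\}$. The average $y'$ of $k-1$ independent copies satisfies $\E\|y-y'\|_2^2\le1/(k-1)$. Fix an outcome with $\|y-y'\|_2\le1/\sqrt{k-1}$, and let $V$ be the span of the sampled vectors.

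For $v\in V$, the vector $\phi_i-v$ is a combination of at most $k$ of the $\phi_j$ in which one coefficient equals $1$. Thus $\|\phi_i-v\|_2^2\ge1-\eta^2$. The projection of $\phi_i$ onto $V$ therefore has norm at most $\eta$, and $\langle\phi_i,y'\rangle-\eta\|y'\|_2\le0$. The function being maximized is $2$-Lipschitz, so
\[
\delta\le\frac2{\sqrt{k-1}}\le\frac4{\sqrt k}.
\]
The choice $\xi=0$ also gives $\delta\le1-\mu_2(A)\le\eta^2$. The geometric mean of these two bounds is $2\eta k^{-1/4}$. Take $h_j:=\langle\xi,\phi_j\rangle$ for a minimizer $\xi$, and $g:=Ae_i-h$.
\end{proof}

Bounding $\|F^{-1}\|$ by $\tr F^{-1}$ loses a factor of $n$. The following lemma avoids that loss at the cost of one Hadamard square. The matrix $F^{1/2}\circ F^{1/2}$ in its proof was used by Khanna and Murthy~\cite{km18} to study restricted isometries. It is also the matrix of outcome probabilities of the pretty good measurement on pure states; see~\cite{mon19}.

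\begin{lemma}[Squaring]
\label{lem:square}
Suppose that $F\succ0$, that $F_{ii}\le a$ and $(F^{-1})_{ii}\le b$ for all $i$, and that $ab\le2$. Then $F^{\circ2}\succeq(2/b-a)^2I$.
\end{lemma}

\begin{proof}
Let $Y:=F^{1/2}$. Jensen's inequality for $t\mapsto t^{-1/2}$, applied in an eigenbasis of $F^{-1}$, gives $Y_{ii}\ge((F^{-1})_{ii})^{-1/2}\ge b^{-1/2}$. The entries of $Y^{\circ2}$ are nonnegative, and its $i$th row sums to $F_{ii}\le a$. Hence $Y^{\circ2}\succeq(2/b-a)I$ by Gershgorin's theorem. For $v\in\R^n$, put $Z:=Y\operatorname{diag}(v)Y$. Then
\[
v^\top F^{\circ2}v=\tr(Z^2)\ge\sum_jZ_{jj}^2=\|Y^{\circ2}v\|_2^2\ge(2/b-a)^2\|v\|_2^2.\qedhere
\]
\end{proof}

\begin{lemma}[Amplification]
\label{lem:amplify}
Let $2\le k\le n$, and let $M,Q$ be $n\times n$ correlation matrices with $M\preceq2Q$. Suppose that every column of $M$ has a decomposition
\[
Me_i=g+h,
\qquad
\max_{j\ne i}|g_j|\le\frac{k^{-1/4}}{400},
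\qquad
\|h\|_Q\le\frac1{600}.
\]
Then, with $r:=\lceil2\log n/\log k\rceil$,
\[
\big(M^{\circ2r}+100^{-r}Q^{\circ2r}\big)^{\circ2}\succeq\frac45I.
\]
\end{lemma}

\begin{proof}
Fix $i$. The binomial theorem gives $M^{\circ2r}e_i=\alpha+\omega$, where
\[
\alpha:=\sum_{l<r}\binom{2r}{l}g^{\circ l}\circ h^{\circ(2r-l)},
\qquad
\omega:=\sum_{l\ge r}\binom{2r}{l}g^{\circ l}\circ h^{\circ(2r-l)}.
\]
We have $\|g\|_Q\le\sqrt2+1/600\le3/2$. The product rule in~\eqref{eq:rules} therefore yields
\[
\|\alpha\|_{Q^{\circ2r}}\le4^r(3/2)^r600^{-r}=100^{-r}.
\]
Since $\|h\|_\infty\le1$ and $k^r\ge n^2$, every $j\ne i$ satisfies
\[
|\omega_j|\le4^r\Big(\frac{k^{-1/4}}{400}\Big)^r\le\frac{100^{-r}}{\sqrt n}.
\]
Also $|1-\omega_i|=|\alpha_i|\le100^{-r}$. Thus $\zeta:=e_i-\omega$ has $\|\zeta\|_2^2\le2\cdot100^{-2r}$.

Put $K:=M^{\circ2r}+100^{-r}Q^{\circ2r}$ and $F:=K+I/100$. Apply the sum rule in~\eqref{eq:rules} to $e_i=M^{\circ2r}e_i-\alpha+\zeta$. It gives
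\[
(F^{-1})_{ii}\le1+100^r\|\alpha\|^2_{Q^{\circ2r}}+100\|\zeta\|_2^2\le1.03.
\]
This holds for every $i$, and $F_{ii}\le1.02$. Lemma~\ref{lem:square} gives $F^{\circ2}\succeq0.84I$. Finally, $F^{\circ2}-K^{\circ2}$ is a diagonal matrix with entries at most $0.03$.
\end{proof}

These lemmas already give a $k$-wise replacement for diagonal dominance.

\begin{corollary}[Hadamard powers]
\label{cor:hadamard}
Let $A$ be an $n\times n$ correlation matrix with $\mu_k(A)>0$, where $2\le k\le n$. Then $A^{\circ t}\succeq\frac34I$ for every integer
\[
t\ge\frac{204}{\mu_k(A)}\cdot\frac{\log n}{\log k}.
\]
\end{corollary}

\begin{proof}
Let $s:=\lceil16/\mu_k(A)\rceil$. By~\eqref{eq:power}, $\mu_k(A^{\circ s})\ge1-e^{-16}\ge1-2000^{-2}$. Lemma~\ref{lem:split} with $\eta=1/2000$ shows that Lemma~\ref{lem:amplify} applies to $M=Q=A^{\circ s}$. Hence $1.01^2A^{\circ4rs}\succeq\frac45I$, so $A^{\circ4rs}\succeq\frac34I$. We have $r\le3\log n/\log k$ and $s\le17/\mu_k(A)$, so $4rs\le t$. Entrywise multiplication by the correlation matrix $A^{\circ(t-4rs)}$ preserves the lower bound.
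\end{proof}

Corollary~\ref{cor:hadamard} with $A=G$ suffices for the bound in terms of $\Delta_k$. With $A=P$ and Lemma~\ref{lem:coeff}(a), however, it gives only $\lmin(P)\ge c\mu_k(P)\log k/\log n$. The square root is lost because $p$ has a heavy tail: raising it to the power $r$ multiplies its typical degree by $r^2$. We therefore transfer the splitting to a polynomial kernel, whose degree is multiplied only by $r$.

\begin{lemma}[Universal lower bound]
\label{lem:lower}
Let $B$ be an $n\times n$ correlation matrix, let $P:=p[B]$, and let $2\le k\le n$. Then
\[
\lmin(P)\ge c\,\mu_k(P)\sqrt{\frac{\log k}{\log n}}.
\]
\end{lemma}

\begin{proof}
We may assume that $\mu_k(P)>0$. Let $s:=\lceil16/\mu_k(P)\rceil$ and $A:=P^{\circ s}$. By~\eqref{eq:power} and Lemma~\ref{lem:split} with $\eta=1/2000$, each column of $A$ splits as
\[
Ae_i=\tilde g+\tilde h,
\qquad
\max_{j\ne i}|\tilde g_j|\le\frac{k^{-1/4}}{1000},
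\qquad
\|\tilde h\|_A\le\frac1{2000}.
\]
Define
\[
R:=(10^7s)^2,
\qquad
u(z):=\frac1R\sum_{j=0}^{R-1}z^j,
\qquad
M:=u[B],
\qquad
Q:=\frac{M+M\circ A}{2}.
\]
Both $M$ and $M\circ A$ are at most $2Q$ in the semidefinite order. Write $Me_i=g+h$, where
\[
g:=(Me_i)\circ\tilde g,
\qquad
h:=(M-M\circ A)e_i+(Me_i)\circ\tilde h.
\]
Then $|g_j|\le|\tilde g_j|$. By the product rule, the second term of $h$ has $Q$-norm at most $\sqrt2/2000$.

For the first term, let $\tilde u:=up^s$, so that $M\circ A=\tilde u[B]$. Shifting the coefficients of $u$ by $j$ places changes them by $2\min\{1,j/R\}$ in $\ell_1$. Parts (a) and (b) of Lemma~\ref{lem:coeff} therefore give
\[
\sum_j|u_j-\tilde u_j|\le2s\sum_jp_j\min\{1,j/R\}\le\frac{4s}{\sqrt R}=4\cdot10^{-7}.
\]
Now $(M-M\circ A)e_i=\sum_j(u_j-\tilde u_j)B^{\circ j}e_i$ and $Q=\sum_j\frac12(u_j+\tilde u_j)B^{\circ j}$. The sum rule, taken over the indices with $u_j+\tilde u_j>0$, gives
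\[
\|(M-M\circ A)e_i\|_Q^2\le\sum_j\frac{2(u_j-\tilde u_j)^2}{u_j+\tilde u_j}\le2\sum_j|u_j-\tilde u_j|\le8\cdot10^{-7}.
\]
Consequently $\|h\|_Q\le\sqrt{8\cdot10^{-7}}+\sqrt2/2000<1/600$, and Lemma~\ref{lem:amplify} applies. Since $Q=(u\cdot\frac{1+p^s}{2})[B]$, its conclusion can be written as
\begin{equation}
\label{eq:amplified}
\big(u^{4r}\Psi(p^s)\big)[B]\succeq\frac45I,
\qquad
\Psi(y):=\Big(1+100^{-r}\Big(\frac{1+y}{2}\Big)^{2r}\Big)^2.
\end{equation}
The polynomial $\Psi(y)=\sum_l\psi_ly^l$ has nonnegative coefficients, and
\[
\sum_l\psi_l=(1+100^{-r})^2\le2,
\qquad
\sum_ll\psi_l=2r\,100^{-r}(1+100^{-r})\le1.
\]

It remains to compare~\eqref{eq:amplified} with $P$. Set
\[
R_1:=4rR,
\qquad
v(z):=\frac1{R_1}\sum_{j=R_1}^{2R_1-1}z^j,
\qquad
f:=u^{4r}v.
\]
Multiplying~\eqref{eq:amplified} entrywise by the correlation matrix $v[B]$ gives $(f\Psi(p^s))[B]\succeq\frac45I$. The coefficients of $f$ are at most $1/R_1$ and vanish outside $[R_1,3R_1]$. Hence $f\le C\sqrt{R_1}\,p$. By parts (a) and (c) of Lemma~\ref{lem:coeff},
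\[
f\Psi(p^s)=\sum_l\psi_lfp^{ls}\le C\sum_l\psi_l\big(\sqrt{R_1}+ls\big)p\le Cs\sqrt r\,p.
\]
It follows that $Cs\sqrt r\,P\succeq\frac45I$. The bounds $s\le17/\mu_k(P)$ and $r\le3\log n/\log k$ finish the proof.
\end{proof}

Taking $B=G^{\circ2}$ and using~\eqref{eq:compare} and~\eqref{eq:sep} proves Theorem~\ref{thm:main}(i). We turn to the examples.

\begin{lemma}[Upper bound construction]
\label{lem:upper}
Let $2\le k\le n$ and $0<\tau\le1/2$, and put $D:=\lceil16k^2\log n\rceil$. There are $n$ unit vectors in $\R^{D+1}$, all with first coordinate $\sqrt{1-\tau}$, and an orthogonal projection $\Pi$ on $\R^n$ of rank at least $n/2$, such that
\[
\sqrt\tau\le\Delta_k\le\Delta_\pm\le2\sqrt\tau
\qquad\text{and}\qquad
\lmin(H)\le\frac2n\tr(\Pi H)\le C\sqrt{\frac{\tau\log k}{\log n}}.
\]
\end{lemma}

\begin{proof}
Draw $y_1,\ldots,y_n$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. For $i\ne j$, Hoeffding's inequality gives $\Pr[|y_i^\top y_j|>1/(2k)]\le2n^{-2}$. We can thus fix an outcome in which all these inner products are at most $1/(2k)$ in absolute value. Its Gram matrix $\Gamma$ has $\mu_k(\Gamma)\ge1/2$. Let
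\[
x_i:=(\sqrt{1-\tau},\sqrt\tau\,y_i),
\qquad\text{so that}\qquad
G=(1-\tau)J+\tau\Gamma.
\]
Then $\mu_k(G)\ge\tau/2$ and $\|x_i-x_j\|_2\le2\sqrt\tau$, which proves the separation bounds.

Let $L\ge1$ be the least integer with $\binom{D+L}{L}>n/2$. The vectors $(q(y_i))_{i\le n}$, for polynomials $q$ of degree less than $L$, form a subspace of dimension at most $\binom{D+L-1}{L-1}\le n/2$. Let $\Pi$ project onto its orthogonal complement. Then $\Pi\Gamma^{\circ l}=0$ for $l<L$, and $\tr(\Pi\Gamma^{\circ l})\le n$ for every $l$. By the binomial theorem and Markov's inequality,
\[
\tr(\Pi G^{\circ t})=\sum_{l=0}^t\binom tl\tau^l(1-\tau)^{t-l}\tr(\Pi\Gamma^{\circ l})\le n\min\Big\{1,\frac{t\tau}{L}\Big\}.
\]
Together with~\eqref{eq:compare} and Lemma~\ref{lem:coeff}(b), this yields
\[
\frac1n\tr(\Pi H)\le\frac{\tau}{4L}+\frac1\pi\sum_jp_j\min\Big\{1,\frac{2j\tau}{L}\Big\}\le\sqrt{\frac{2\tau}{L}}.
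\]
To bound $L$ from below, put $\theta:=(\log n)/L$. We have $n<2\binom{D+L}{L}\le(2e(1+D/L))^L$ and $D\le17k^2\log n$. Hence
\[
e^\theta\le2e(1+17k^2\theta)\le Ck^2e^{\theta/2}.
\]
Thus $\theta\le C\log k$, that is, $1/L\le C\log k/\log n$. Finally, $\tr(\Pi H)\ge\lmin(H)\operatorname{rank}\Pi$.
\end{proof}

Weights chosen after seeing these data could place every gate boundary through the cap. To rule this out, we use many rotated copies of the cap. Every weight vector then behaves, on average over the copies, like a random one.

\begin{lemma}[One construction for all weights]
\label{lem:allweights}
There is a universal constant $C_0$ with the following property. If $k\ge2$, $0<\tau\le1/2$, and $n\ge(k/\tau)^{C_0}$, then there are $n$ unit vectors with $\sqrt{\tau/2}\le\Delta_k\le\Delta_\pm\le2\sqrt\tau$ such that every probability distribution $\mathcal D$ on weight vectors satisfies
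\[
\lmin\big(\E_{w\sim\mathcal D}[H_w]\big)\le C\sqrt{\frac{\tau\log k}{\log n}}.
\]
\end{lemma}

\begin{proof}
Set
\[
\gamma:=\sqrt{\frac{\tau\log k}{\log n}},
\qquad
N:=\lfloor\sqrt n\rfloor,
\qquad
T:=\lfloor n/N\rfloor,
\qquad
d:=\lceil128k^2\tau^{-2}\log n\rceil.
\]
For $C_0\ge2$ we have $T\ge N\ge k$. Let $Z$ be the $N$-point set of Lemma~\ref{lem:upper}, embedded in $\R^d$, and let $\Pi$ be its projection. Let $O_1,\ldots,O_{T+1}$ be independent Haar-distributed orthogonal matrices. The data set consists of $O_1Z,\ldots,O_TZ$ and the first $n-TN$ points of $O_{T+1}Z$.

The inner product of two points from different copies is distributed as one coordinate of a uniform unit vector. It exceeds $\tau/(4k)$ in absolute value with probability at most $2\exp(-d\tau^2/(32k^2))\le2n^{-4}$. With probability at least $3/4$, this happens for no pair. In that event, every $k\times k$ principal submatrix of $G$ is a block diagonal matrix with least eigenvalue at least $\tau/2$, plus a matrix of norm at most $\tau/4$. Hence $\Delta_k\ge\sqrt{\tau/2}$. Two points of one copy show that $\Delta_\pm\le2\sqrt\tau$.

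Define
\[
\varphi(w):=\frac1N\tr(\Pi H_w(Z))\in[0,1],
\qquad
\bar\varphi:=\frac1N\tr(\Pi H(Z))\le C\gamma.
\]
The function $\varphi$ is invariant under positive scaling, so $\E\varphi(O_a^\top w)=\bar\varphi$ for each fixed $w\ne0$. At $w=0$ we have $H_0(Z)=G(Z)\preceq4H(Z)$, so $\varphi(0)\le4\bar\varphi$.

For fixed rotations, the vector $(\varphi(O_a^\top w))_{a\le T}$ is determined by the set of data points on which $w$ is active. Homogeneous halfspaces in $\R^d$ have VC dimension $d$, so by Sauer's lemma this vector takes at most $(n+1)^d$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums~\cite{blm13} give
\[
\E\sup_{w\ne0}\Big|\frac1T\sum_{a=1}^T\varphi(O_a^\top w)-\bar\varphi\Big|
\le2\sqrt{\frac{2\log(2(n+1)^d)}{T}}
\le\frac{Ck\log n}{\tau n^{1/4}}
\le\gamma.
\]
The last step holds for large $C_0$, because then $k\tau^{-3/2}\le n^{1/8}$, while $n\ge4^{C_0}$ is large enough that $n^{1/8}$ exceeds the required multiple of $\log^{3/2}n$. By Markov's inequality, the supremum is at most $2\gamma$ with probability at least $1/2$. Fix rotations for which this event and the separation event both hold.

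Let $\widehat\Pi$ be the block diagonal projection that equals $\Pi$ on each of the $T$ full copies and vanishes on the remaining points. Its rank is at least $TN/2$. Since $H_w(O_aZ)=H_{O_a^\top w}(Z)$, every $w\in\R^d$ satisfies
\[
\tr(\widehat\Pi H_w)=N\sum_{a=1}^T\varphi(O_a^\top w)\le C\gamma TN.
\]
Average this inequality over $\mathcal D$ and divide by the rank of $\widehat\Pi$.
\end{proof}

Lemma~\ref{lem:upper} and~\eqref{eq:sep} prove Theorem~\ref{thm:main}(ii). Part (iii) follows from Lemma~\ref{lem:allweights} and~\eqref{eq:sep}, with $\mathcal D$ either Gaussian or uniform on $w_1,\ldots,w_m$. Some lower bound on $n$ is necessary there: for two nonparallel inputs, however close, two suitably chosen neurons give $\Hdis(W)=I/2$.

\section{Ordinary versus Projective Local Eigenvalues}
\label{sec:ordinary}

The local quantity in Theorem~\ref{thm:main} is $\mu_k(\Hev)$, which ignores the signs of the inputs. For general data it cannot be replaced by $\mu_k(H)$, even when $k$ is proportional to $n$. The example is a higher-dimensional version of the hexagon in~\cite{son26}.

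Let $v_1,\ldots,v_N$, with $N\ge4$, be the vertices of a regular simplex on the unit sphere, so that $v_i^\top v_j=-1/(N-1)$ for $i\ne j$. Take the $n=2N$ inputs $v_1,\ldots,v_N,-v_1,\ldots,-v_N$. For $z=(a,b)\in\R^N\times\R^N$,
\[
z^\top Hz=\frac14\Big\|\sum_i(a_i-b_i)v_i\Big\|_2^2+(a+b)^\top\Hev(v_1,\ldots,v_N)(a+b).
\]
This vanishes at $a=-b=(1,\ldots,1)$. On the other hand, the quadratic term of the arcsine series gives
\[
\Hev(v_1,\ldots,v_N)\succeq\frac{1-(N-1)^{-2}}{2\pi}I\succeq\frac18I.
\]
If $z$ has at most $N/2$ nonzero entries, then so does $y:=a-b$, and
\[
\Big\|\sum_iy_iv_i\Big\|_2^2=\frac{N\|y\|_2^2-(\sum_iy_i)^2}{N-1}\ge\frac12\|y\|_2^2.
\]
For such $z$ we get $z^\top Hz\ge(\|a-b\|_2^2+\|a+b\|_2^2)/8=\|z\|_2^2/4$. Thus $\mu_{\lfloor n/4\rfloor}(H)\ge1/4$, although $\lmin(H)=0$.

A bias coordinate removes this obstruction. Suppose, as in~\cite{als19}, that one coordinate of every input equals the same number $\beta>0$. Then $G\succeq\beta^2J$, so $\beta^2G\preceq G^{\circ2}\preceq2\pi\Hev$ and $H\preceq3\beta^{-2}\Hev$. Theorem~\ref{thm:main}(i) becomes
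\[
c\beta^2\sqrt{\frac{\log k}{\log n}}\;\mu_k(H)\le\lmin(H)\le\mu_k(H).
\]
The data of Lemma~\ref{lem:upper} have $\beta^2\ge1/2$ and $\mu_k(H)\ge\sqrt\tau/9$, so the dependence on $k$ and $n$ is again optimal.

\section{Random and Adversarial Perturbations}
\label{sec:perturb}

Consider the smoothed model of~\cite{bcmv14}, in which arbitrary inputs receive Gaussian noise of norm about $\sigma$. If two inputs coincide before the perturbation, the pairwise bound gives only the order $\sigma/\sqrt{\log n}$. The $k$-wise bound gives the order $\sigma$ whenever $n$ is polynomial in $d$.

\begin{corollary}[Smoothed data]
Let $x_1,\ldots,x_n\in\R^d$ be unit vectors, not necessarily distinct, with $n\ge2$ and $d\ge128\log n$. Let $0<\sigma\le1$, and let $g_i\sim\mathcal N(0,I_d/d)$ be independent. With probability at least $1-2e^{-d/64}$, the inputs $(x_i+\sigma g_i)/\|x_i+\sigma g_i\|_2$ satisfy
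\[
\lmin(H)\ge c\,\sigma\min\Big\{1,\sqrt{\frac{\log(d/\log n)}{\log n}}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $k:=\min\{n,\lfloor d/(64\log n)\rfloor\}$, so that $2\le k\le d/44$. For a set $S$ of $k$ indices, project the vectors $x_i+\sigma g_i$, $i\in S$, onto a fixed $(d-k)$-dimensional subspace orthogonal to all $x_i$, $i\in S$. The result is $\sigma/\sqrt d$ times a $(d-k)\times k$ standard Gaussian matrix. The least singular value of such a matrix is at least $\sqrt{d-k}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$~\cite[Theorem~II.13]{ds01}. For $t=\sqrt d/4$, this lower bound is at least $\sqrt d/2$.

There are at most $n^k\le e^{d/64}$ sets $S$. Also $\max_i\|g_i\|_2\le2$ except with probability $ne^{-d/2}\le e^{-d/64}$. Outside these bad events, all normalizing factors are at most $3$, so $\Delta_k\ge\sigma/6$. Apply Theorem~\ref{thm:main}(i).
\end{proof}

Another way to strengthen the pairwise bound is to use all pairwise distances, known up to relative error $\varepsilon$, rather than only the smallest one. The gain is the same as that from examining $1/\varepsilon$ points at a time. Write $\delta_{ij}(X):=(1-G_{ij}^2)^{1/2}$ for the projective sine distances of a data set $X$.

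\begin{corollary}[Distorted data]
Let $1/n\le\varepsilon\le1/16$, and let $X,X'$ be collections of $n$ unit vectors with $|\delta_{ij}(X')-\delta_{ij}(X)|\le\varepsilon\delta_{ij}(X)$ for all $i,j$. Then
\[
\lmin(\Hev(X'))\ge c\,\lmin(\Hev(X))\sqrt{\frac{\log(1/\varepsilon)}{\log n}}.
\]
This is optimal up to a universal constant for all such $n$ and $\varepsilon$.
\end{corollary}

\begin{proof}
Let $P,P'$ be the matrices in~\eqref{eq:compare} for $X,X'$. We may assume that $\lambda:=\lmin(P)>0$. With $s:=\lceil1/\lambda\rceil$, inequality~\eqref{eq:power} gives $P^{\circ s}\succeq I/2$. On $(0,1]$, the function $(1-t)^s$ is $1$-Lipschitz in $\log t$, because $st(1-t)^{s-1}\le1$. Hence the entries of $P^{\circ s}$ and $(P')^{\circ s}$ differ by at most $2\varepsilon$. For $k:=\lfloor1/(8\varepsilon)\rfloor$, it follows that $\mu_k((P')^{\circ s})\ge1/4$. Lemma~\ref{lem:coeff}(a) then gives $\mu_k(P')\ge1/(4s)\ge\lambda/8$. Lemma~\ref{lem:lower} and~\eqref{eq:compare} prove the inequality.

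For optimality, let $X'$ be the data of Lemma~\ref{lem:upper} with $k=\lceil1/\varepsilon\rceil$, and form $X$ in the same way from orthonormal vectors $y_i$. Both $1-G_{ij}$ and $1+G_{ij}$ change by a relative amount of at most $\varepsilon/2$ between $X$ and $X'$, so the hypothesis holds. By~\eqref{eq:sep} with $k=n$, we have $\lmin(\Hev(X))\ge\sqrt\tau/9$. Lemma~\ref{lem:upper} gives $\lmin(\Hev(X'))\le C\sqrt{\tau\log(1/\varepsilon)/\log n}$.
\end{proof}

\end{document}
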